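# Convergence rates for single move and block Gibbs samplers in persistent non-Gaussian state space models with unknown parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the asymptotic convergence rate of the Gibbs sampler for a Gaussian AR(1) process observed with additive log-concave noise, when the mean, autoregressive coefficient and innovation variance are all unknown. The noise must satisfy a smoothness condition, which holds for the stochastic volatility model. The states are drawn exactly, in blocks between randomly shifted knots $b$ apart, and the prior has compact support. The limit is that of a long series whose signal to noise ratio $q$ tends to zero polynomially, more slowly than $n^{-2}$, while the variance of the states stays of order one.

For the centered parameterisation the relaxation time solves an explicit equation, and the inefficiency factor of the log innovation variance is asymptotic to $8/\sqrt q+21/\{q(b^2-1)\}$. Sampling the parameters slows the odd–even single move sampler by the factor $(3+\sqrt5)/4$, for every admissible noise distribution. The gain from blocking saturates at block lengths of order $q^{-1/4}$. Centering the knots and standardising the states between them removes this ceiling: with $b$ of order $q^{-1/2}$ the rate stays bounded away from one.

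KEYWORDS: Blocking; Convergence rates; Gibbs sampling; Inefficiency factor; Parameterisation; Spectral gap; Stochastic volatility.

## 1 Introduction

Bayesian inference for a non-Gaussian state space model usually alternates between updating the states and updating the parameters. Carlin, Polson, and Stoffer (1992) and Jacquier, Polson, and Rossi (1994) moved one state at a time. Shephard and Pitt (1997) moved whole blocks, holding fixed a few randomly placed states called knots. The standard test problem is the stochastic volatility (SV) model, for which Kim, Shephard, and Chib (1998) reported large inefficiency factors for the innovation variance even when all the states are drawn together. Fearnhead and Sherlock (2025) give a recent review.

Pitt and Shephard (1999), using the methods of Roberts and Sahu (1997), explained part of this behaviour with two calculations for the Gaussian AR(1) plus noise model. The first gives the rate of the single move sampler with all parameters fixed. The second compares parameterisations of the mean, with the other parameters fixed and the states drawn in one block. These were intended as a guide to the case met in applications, where the noise is not Gaussian, the blocks have finite length and all the parameters of the state equation are sampled. Here we calculate the rate in that case, for long and persistent series.

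Later work treats these features separately.

- For fixed parameters, Singh, Lindsten, and Moulines (2017) bound the rates of blocked samplers under mixing conditions. Ascolani, Lavenant, and Zanella (2024) bound Gibbs rates for strongly log-concave targets in terms of a condition number. The joint posterior of states and parameters is not log-concave.
- For latent variables drawn in one block, Ascolani and Zanella (2024) obtain dimension-free mixing times in hierarchical models. Agapiou, Bardsley, Papaspiliopoulos, and Stuart (2014) show how a centered variance parameter slows down in Gaussian inverse problems.
- Parameterisation is studied by Papaspiliopoulos, Roberts, and Sköld (2007) and Yu and Meng (2011). Tan (2017) optimises partial noncentering in the Gaussian state space model, and Kastner and Frühwirth-Schnatter (2014) compare parameterisations of the SV model by simulation.
- General results on hybrid samplers, such as those of Qin (2025), bound the relaxation time of a combined scheme by the product of the relaxation times of its two parts.

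We know of no earlier calculation of the rate of the combined sampler. We find that the two relaxation times add, with an explicit weight, so a product bound can have the wrong order.

Section 2 gives a finite sample bound for block sampling with fixed parameters. It needs neither Gaussian nor log-concave measurements, and in the Gaussian single move case it reproduces the limit of Pitt and Shephard exactly. Section 3 contains the main results, which assume additive noise with a smooth log-concave density, a compactly supported prior and exact conditional draws. We obtain the rate and the inefficiency factor of the centered sampler for every block length. We then give a parameterisation whose relaxation time remains bounded as the persistence increases. Proofs are in the Appendix.

## 2 Block sampling with fixed parameters

The states follow the stationary autoregression
$$x_t=\mu+\phi(x_{t-1}-\mu)+\sigma\eta_t,\qquad \eta_t\sim \mathrm{NID}(0,1),\qquad x_1\sim \mathrm N\{\mu,\sigma^2/(1-\phi^2)\},\tag{1}$$
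and $y_1,\dots,y_n$ are conditionally independent with densities $p(y_t\mid x_t)$.

Fix an integer $2\le b\le n$. A *block update* draws an offset $j$ uniformly from $\{0,\dots,b-1\}$ and takes as knots the times $t\equiv j \pmod b$. It then redraws all other states from their conditional distribution given the knots, the parameters and the data. The blocks between knots are conditionally independent. This is the scheme of Shephard and Pitt (1997), with equally spaced knots and with exact draws in place of Metropolis steps. When $b=2$ each block is a single state.

The rate $\rho$ of a reversible sampler is the norm of its transition operator on square integrable functions of mean zero. Its relaxation time is $1/(1-\rho)$.

**Theorem 1:** *Fix the parameters and data. Suppose that the measurement densities are positive and smooth in $x_t$, and that the posterior $\pi$ of the states satisfies $\mathrm{var}_\pi f\le C_\pi E_\pi|\nabla f|^2$ for all smooth $f$. Then the block update satisfies*
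$$\frac1{1-\rho}\le 2+\frac{12|\phi|\,C_\pi}{\sigma^2(b^2-1)} .$$

For Gaussian noise of variance $\sigma_\varepsilon^2$, let $q=\sigma^2/\sigma_\varepsilon^2$ and take $\phi\ge0$. Pitt and Shephard showed that the rate of the deterministic single move scan tends, as $n\to\infty$, to
$$\rho_{PS}=\frac{4\phi^2}{(1+\phi^2+q)^2}.\tag{2}$$
This is also the limiting squared maximal correlation between the odd and the even states. The update with $b=2$ therefore has limiting rate $(1+\sqrt{\rho_{PS}})/2$, and relaxation time $2+4\phi/\{q+(1-\phi)^2\}$. Theorem 1, with $C_\pi=\sigma^2/\{q+(1-\phi)^2\}$, gives exactly this number.

## 3 Block sampling with unknown parameters

### 3.1 Background

From now on
$$y_t=x_t+\varepsilon_t,\tag{3}$$
where the $\varepsilon_t$ are independent of each other and of the states. We make two assumptions.

**(A1)** The noise has a known density $e^{-\Phi}$, where $\Phi$ is smooth and convex and $|\Phi'''|\le C\Phi''$ for some constant $C$.

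Write $J=E\Phi''(\varepsilon_t)$ for its Fisher information. The SV model has the form (3) with $y_t$ the log squared return. There $\Phi(u)=(e^u-u)/2$ up to a constant, and $J=1/2$. Gaussian, logistic and log-gamma noise also satisfy (A1), as does the SV model with Student $t$ returns of known degrees of freedom.

**(A2)** For a fixed $0<\gamma<1$, write $\sigma=n^{-\gamma}e^\theta$ and $\phi=1-\kappa\sigma^2$. The prior for $(\theta,\mu,\kappa)$ has a fixed, smooth, positive density on a compact box on which $\kappa>0$. The data are generated at a fixed interior point $(\theta_0,\mu_0,\kappa_0)$.

Thus $\phi\to1$ and $\sigma\to0$, while the variance of the states tends to $1/(2\kappa)$. The case $\gamma=1/2$ corresponds to observing a continuous time model more and more often over a fixed period. For $\gamma<1/2$ the period grows as well. The signal to noise ratio is
$$q=J\sigma_0^2 .$$

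A sweep of the *centered sampler* is a block update followed by a joint draw of the parameter vector $\vartheta$ given the states. The states form a reversible chain with a non-negative transition operator, and
$$1-\rho=\inf_{f}\frac{\mathcal E(f)}{\mathrm{var}f},\qquad \mathcal E(f)=\frac1b\sum_{j}E\,\mathrm{var}\{f(x)\mid\vartheta,\text{ knots with offset }j\}.\tag{4}$$
All moments here are posterior moments, and $f$ ranges over square integrable functions of the states.

The inefficiency factor of $\theta$, or equivalently of $\log\sigma^2$, is one plus twice the sum of its equilibrium autocorrelations at positive lags. The lag $i$ autocovariance of $\theta$ is the lag $i-1$ autocovariance of $E(\theta\mid x)$. Hence
$$\mathrm{IF}=1+2\sup_f\frac{\mathrm{cov}(f,\theta)^2}{\mathcal E(f)\,\mathrm{var}\,\theta}.\tag{5}$$

### 3.2 The centered parameterisation

Define a time scale for the states and one for the parameters,
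$$T_s=\frac{12}{q(b^2-1)},\qquad T_p=\frac4{\sqrt q}.$$
For $0\le l\le1$ let
$$r(l)=\frac{1+2\alpha}{2(1+\alpha)^2}+\frac2{(1+\beta)^2},\qquad \alpha=\sqrt{1-l/2},\quad\beta=\sqrt{1-l}.\tag{6}$$
This function is increasing, with $r(0)=7/8$ and $r(1)>1$. So there is exactly one $T>T_s$ with
$$T=T_p+T_s\,r(T_s/T).\tag{7}$$

**Theorem 2:** *Assume (A1) and (A2), and let $b=b_n$ be any sequence with $2\le b\le n$. The following hold in probability as $n\to\infty$.*

*(a) The centered sampler has $(1-\rho)\,T\to1$.*

*(b) Its inefficiency factor satisfies*
$$\mathrm{IF}\Big/\left\{\frac8{\sqrt q}+\frac{21}{q(b^2-1)}\right\}\to1 .$$

*(c) If instead the parameters are held at their true values and $b\sqrt q\to0$, then $(1-\rho)\,T_s\to1$.*

Equation (7) can be solved when $T_p$ is negligible. We have
$$l\,r(l)=1-\frac{2\alpha^2}{1+\alpha}+\frac{2(1-\beta)}{1+\beta}.$$
At $l=3-\sqrt5$ we find $\alpha^4+\alpha^2=1$ and $\beta=\alpha^3$. Then $(1-\beta)(1+\alpha)=\alpha^2(1+\beta)$, so $l\,r(l)=1$. It follows that $T_s/T\le3-\sqrt5$ in every case, and that
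$$T_p+\tfrac78\,T_s\ \le\ T\ \le\ T_p+\tfrac{3+\sqrt5}4\,T_s .$$

If $bq^{1/4}\to0$, then $T\sim T_s(3+\sqrt5)/4$, so sampling the parameters lengthens the relaxation time by about 31%. If $bq^{1/4}\to\infty$, then $T\sim4/\sqrt q$ whatever the block length. With known parameters, part (c) shows that longer blocks keep helping throughout the much wider range $b=o(q^{-1/2})$.

The next result can be compared directly with (2), which under (A2) gives $1-\rho_{PS}\sim q$.

**Corollary 1:** *Assume (A1) and (A2). Consider the single move sampler whose sweep updates the odd states, the even states, the odd states again, and then the parameters given the states. In probability,*
$$(1-\rho)/q\to3-\sqrt5,\qquad q\,\mathrm{IF}\to7/4 .$$

The repeated odd update makes the chain of states reversible. With fixed parameters it does not change the rate of the odd–even scan.

### 3.3 Centering only the knots

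The term $T_p$ is a ratio of informations. The states carry information about $\theta$ of size $2n$, whereas the data carry only $n\sqrt q/2$. Nearly all the excess lies in the short range fluctuations between knots, which suggests standardising them.

Let $\Pi_jx$ be the linear interpolant of the knots with offset $j$, extended as a constant beyond the first and last knots. Set
$$z_j=\bigl(\Pi_jx,\ (x-\Pi_jx)/\sigma\bigr).$$
A sweep of the *knot-centered sampler* is a block update followed by a draw of $\vartheta$ given $z_j$ and $y$, using the same offset. The states are then recomputed from $z_j$ and the new $\sigma$. The conditional density of $\vartheta$ can be evaluated, up to normalisation, in $O(n)$ operations.

Roberts and Stramer (2001) introduced this rescaling of bridges for a diffusion between exactly observed points. Here the end points are latent and change from sweep to sweep.

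**Theorem 3:** *Assume (A1) and (A2), and fix $C_0>0$. There is $c>0$ such that, with probability tending to one, for all $2\le b\le C_0q^{-1/2}$ the transition operator of the knot-centered sampler has norm at most*
$$1-c\,qb^2$$
*on square integrable functions of $(\vartheta,x)$ of mean zero.*

With $b$ of order $q^{-1/2}$, the inefficiency factors of all square integrable functions therefore stay bounded as $n\to\infty$ and $\phi\to1$. By Theorem 2, no block length achieves this for the centered sampler.

### 3.4 Example: the stochastic volatility model

The exchange rate example of Pitt and Shephard (1999) has $\sigma^2=0.02$, so $q=0.01$. Their 10 knots among 944 observations correspond to $b\approx86$. Theorem 2(b) gives the following values.

| $b$ | 2 | 5 | 10 | 20 | 86 |
|---|---|---|---|---|---|
| $8/\sqrt q+21/\{q(b^2-1)\}$ | 780 | 168 | 101 | 85 | 80 |

According to the formula, a spacing of 10 or 20 already delivers most of the gain available to the centered sampler. These numbers are evaluations of a limit, and we make no claim about their accuracy at this sample size.

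## 4 Conclusion

In the persistent limit, the rate of the full sampler depends on the noise distribution only through its Fisher information. This supports using Gaussian calculations as a guide to non-Gaussian models, provided the noise variance is replaced by $1/J$.

Holding the parameters fixed is a less reliable simplification. It changes the relaxation time of the single move sampler by only a constant factor, but it gives the wrong order for long blocks. Blocking alone reduces the relaxation time from order $q^{-1}$ to order $q^{-1/2}$. Blocking combined with knot centering reduces it to order one.

The results do not cover Metropolis rejections, the left to right scan with unknown parameters, priors of unbounded support or, apart from Theorem 1, non-additive measurements such as counts.

## 5 Appendix

We write $\pi_\vartheta$ for the law of $x$ given $\vartheta$ and $y$. The symbols $E_\vartheta$, $\mathrm{var}_\vartheta$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi_\vartheta)$, while $E$ and $\mathrm{var}$ refer to the full posterior. The Euclidean product and norm are $v\cdot w$ and $|v|$, and $\mathrm{av}$ denotes the average over offsets.

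We use three published facts.

- If a density on a convex set has negative log Hessian at least $A$, a fixed positive definite matrix, then $\mathrm{var}f\le E(\nabla f\cdot A^{-1}\nabla f)$ (Brascamp and Lieb 1976).
- When $A=aI$, such a density also satisfies the logarithmic Sobolev and isoperimetric inequalities of $\mathrm N(0,a^{-1}I)$ (Bakry and Ledoux 1996).
- For a smooth log-concave density on $\mathbb R^n$, the infimum of the boundary measure over sets of mass $v$ is concave in $v\in(0,1)$ (Milman 2009).

### 5.1 Fixed parameters

Let $Q_j$ be conditional expectation given the knots with offset $j$. Put $Q=\mathrm{av}\,Q_j$ and $\mathcal E_\vartheta(f)=\langle f,(I-Q)f\rangle$. For a vector field $G$ let $\mathcal AG=\mathrm{div}\,G+G\cdot\nabla\log\pi_\vartheta$, and let $\mathcal L=-\mathcal A\nabla$. Integration by parts gives
$$\langle f,\mathcal AG\rangle=-E_\vartheta(G\cdot\nabla f),\qquad 
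\|\mathcal AG\|^2=E_\vartheta\Bigl\{-G\cdot(\nabla^2\log\pi_\vartheta)G+\sum_{s,t}\partial_sG_t\,\partial_tG_s\Bigr\}.\tag{8}$$
If the components of $G$ at the knots vanish, then $Q_j\mathcal AG=0$.

For $g$ of mean zero, define
$$\|g\|_Q^2=\sup_f\frac{\langle f,g\rangle^2}{\mathcal E_\vartheta(f)}=\langle g,(I-Q)^{-1}g\rangle,\qquad \|g\|_{\mathcal L}^2=\langle g,\mathcal L^{-1}g\rangle .$$
By the Cauchy–Schwarz inequality,
$$g=\mathrm{av}\,\chi_j\ \text{ and }\ Q_j\chi_j=0\quad\Longrightarrow\quad\|g\|_Q^2\le\mathrm{av}\|\chi_j\|^2.\tag{9}$$
Equality holds for $\chi_j=(I-Q_j)(I-Q)^{-1}g$.

**Proof of Theorem 1:** We use a partition of unity, as in the analysis of overlapping Schwarz methods (Toselli and Widlund 2005). Let $w_i=6i(b-i)/(b^2-1)$ for $0\le i\le b$, extended periodically. Averaging over one period gives
$$\overline w=1,\qquad m_0:=\overline{w_i^2}=\frac{6(b^2+1)}{5(b^2-1)}\le2,\qquad \overline{(w_{i+1}-w_i)^2}=\frac{12}{b^2-1}.$$

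Take $v$ smooth with compact support. Put $G^j_t=w_{t-j}\,\partial_tv$ and $\chi_j=-\mathcal AG^j$. Then $Q_j\chi_j=0$ and $\mathrm{av}\,\chi_j=\mathcal Lv$. The matrix $-\nabla^2\log\pi_\vartheta$ is tridiagonal with off-diagonal entries $-\phi/\sigma^2$. Therefore
$$\mathrm{av}\{-G^j\cdot(\nabla^2\log\pi_\vartheta)G^j\}=-m_0\nabla v\cdot(\nabla^2\log\pi_\vartheta)\nabla v+\frac{12\phi}{\sigma^2(b^2-1)}\sum_t\partial_tv\,\partial_{t+1}v .$$
The last term in (8) averages to at most $m_0\sum(\partial_s\partial_tv)^2$. Applying (8) also to $\nabla v$, and then (9), we obtain for $g=\mathcal Lv$
$$\|g\|_Q^2\le2\|g\|^2+\frac{12|\phi|}{\sigma^2(b^2-1)}\|g\|_{\mathcal L}^2.\tag{10}$$

Smooth compactly supported functions form a core for $\mathcal L$ (Bakry, Gentil, and Ledoux 2014, Section 3.2), and $\mathcal L^{-1}\le C_\pi$ on functions of mean zero. So (10) extends to all such functions, and the theorem follows. ∎

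**Lemma 1:** *If the measurement densities are log-concave and $0<\phi<1$, then*
$$\mathcal E_\vartheta(f)\le\frac{\sigma^2(b^2-1)}{12\phi}\,E_\vartheta\Bigl\{|\nabla f|^2+8\sum_{t\le b\text{ or }t>n-b}(\partial_tf)^2\Bigr\}.$$

**Proof of Lemma 1:** Define the symmetric matrix $\Delta$ by $x\cdot\Delta x=\sum(x_{t+1}-x_t)^2$. Given the knots, the negative log Hessian is at least $\phi\Delta/\sigma^2$ restricted to the other times. The inverse of the restricted $\Delta$ is symmetric with non-negative entries, so it is dominated by the diagonal matrix of its row sums.

The row sum is $i(b-i)/2$ at position $i$ of an interior block, which averages to $(b^2-1)/12$. It is at most $b^2/2$ in an end block. Now apply the Brascamp–Lieb inequality. ∎

### 5.2 The conditional distribution of the states

Rescaling $x$ and $y$, we may take $J=1$. Put
$$\delta=n^{-\gamma},\qquad N=n\delta,\qquad\tau=1+n\delta^2,\qquad\mathcal I=n\sigma_0/2 .$$
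Thus $\mathcal I\asymp N$ and $T_p=2n/\mathcal I$. We use the following conventions.

- $A\prec B$ means that $|A|\le B(\log n)^C$ for large $n$.
- A quantity is *negligible* if it is $O(Nn^{-c})$ for some $c>0$. Anything $\prec\tau+\sqrt N$ is negligible.
- An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$.

All estimates are uniform in $\vartheta$, in $b$, and in data satisfying (D1)–(D4) below.

Use the coordinates $\vartheta=(\theta,\psi)$, where $\psi=(\nu,\kappa)$ and $\nu=\kappa\mu$. The range of $\psi$ is a fixed compact convex set. A dot denotes $\partial_\theta$ at fixed $x$ and $\psi$. With $\Lambda=\Delta/\sigma^2$, the log posterior density is, up to a constant,
$$-(n-1)\theta-\tfrac12x\cdot\Lambda x+U(x),\qquad U=\Gamma-\sum_t\Phi(y_t-x_t),$$
where
$$\Gamma=\frac\kappa2\,x\cdot\Delta x-\frac{(\kappa x_1-\nu)^2+(\kappa x_n-\nu)^2}{2\kappa}-\frac{\sigma^2}2\sum_{t=2}^{n-1}(\kappa x_t-\nu)^2+\Gamma_0(\vartheta).\tag{11}$$
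Here $\Gamma_0$ contains the log prior and has bounded derivatives of order up to two.

Let $u_t=\Phi'(y_t-x_t)$ and $H=\mathrm{diag}\{\Phi''(y_t-x_t)\}$. A superscript $0$ on $x$, $u$ or $H$ denotes the value at the true states. Define
$$V=(I+\Lambda)^{-1},\qquad M=\dot V=2V(I-V),\qquad K=I+\nabla^2U,$$
$$Y=x+\nabla U,\qquad Y^0=x^0+u^0,\qquad a=Y-Y^0,\qquad\xi=x-VY^0 .$$
Then $\nabla Y=K$, and $\nabla\log\pi_\vartheta=Y-V^{-1}x=a-V^{-1}\xi$. If $a$ vanished, $\xi$ would be $\mathrm N(0,V)$.

Let $R$ denote any matrix $(I+c\Delta/\delta^2)^{-1}$, with $c$ in a fixed, sufficiently large compact subset of $(0,\infty)$. On the integers the corresponding kernel is $\tanh(\lambda/2)e^{-\lambda|s-t|}$, where $2(\cosh\lambda-1)=\delta^2/c$. Reflecting at the ends shows that the rows of $R$ sum to one and that
$$0\le R_{st}\le C\delta e^{-c'\delta|s-t|},\qquad|R_{s+1,t}-R_{st}|\le C\delta^2e^{-c'\delta|s-t|}.\tag{12}$$
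Products of a bounded number of such matrices obey bounds of the same form, and $\dot R=2R(I-R)$ when $c$ is proportional to $e^{-2\theta}$.

The eigenvalues of $\Delta$ are $4\sin^2(\pi i/2n)$ for $0\le i<n$. Hence, if $|F(\lambda)|+(1+\lambda)|F'(\lambda)|\le C/(1+\lambda)$,
$$\mathrm{tr}F(\Lambda)=\frac{n\sigma}\pi\int_0^\infty F(s^2)\,ds+O(\tau).\tag{13}$$

Divide $\{1,\dots,n\}$ into intervals, called cells, with lengths between $\delta^{-1/2}$ and $3\delta^{-1/2}$. All but the first and last are inner cells. Define
$$|v|_\sharp=\delta^{-1/2}|v|_\infty+\delta^{-1}\max_{s\ne t}\frac{|v_s-v_t|}{|s-t|^{1/2}},\qquad 
|w|_\flat=\max_{\text{cells}}\sum|w_t|+\delta^{-1/4}\max_{\text{inner cells}}\Bigl|\sum w_t\Bigr| .$$
Call $v$ *regular* if $|v|_\sharp\prec1$, and $w$ *oscillating* if $|w|_\flat\prec1$. A vector with entries $\prec\delta^{1/2}$ and one-step increments $\prec\delta^{3/2}$ is regular. A vector with entries $\prec\delta$, apart from boundedly many end entries that are $\prec1$, is oscillating.

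**Lemma 2:** *With probability tending to one the data satisfy the following.*

*(D1) The entries of $x^0,u^0,H^0$ are $\prec1$, and $x^0_s-x^0_t\prec\delta|s-t|^{1/2}$. Every cell sum of $1-H_{tt}^0$ is $\prec\delta^{-1/4}$.*

*(D2) The vectors $(I-R)x^0$ and $Ru^0$ are regular.*

*(D3) The difference $Y^0\cdot FY^0-\mathrm{tr}\{F(I+\Lambda_0^+)\}$ is negligible for $F=M$, $F=\dot M$ and $F=\Lambda^2V^3\{\Lambda+(1-l)I\}^{-1}$, $0\le l\le4/5$. Here $\Lambda_0^+$ is the pseudo-inverse of $\Lambda_0=\Delta/\sigma_0^2$.*

*(D4) If $\gamma<1/2$, the sample mean of $x^0$ is bounded and its sample variance is bounded away from zero.*

**Proof of Lemma 2:** Integrating (A1) gives $\Phi''\le C(1+|\Phi'|)$, and then $|\Phi'|\le C(1+|\Phi|)$. The identity $E\Phi'^{2k}=(2k-1)E\Phi'^{2k-2}\Phi''$ now shows that $u_t^0$ and $H_{tt}^0$ are sub-exponential. Also $Eu_t^0=0$ and $E(u_t^0)^2=EH^0_{tt}=1$.

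We use the standard bounds for independent, centered, uniformly sub-exponential variables (Erdős, Yau, and Yin 2012, Appendix B). With overwhelming probability a linear form is $\prec$ the Euclidean norm of its coefficients, and a centered quadratic form is $\prec$ its Hilbert–Schmidt norm. Our coefficients have polynomially bounded derivatives in $c$, $\theta$ and $l$, so a net makes these bounds uniform.

This gives (D1). By (12), $Ru^0$ has entries $\prec\delta^{1/2}$ and increments $\prec\delta^{3/2}$. By (12) and (D1), $(I-R)x^0$ has entries $\prec\delta^{1/2}$ and $Rx^0$ has increments $\prec\delta^{3/2}$. This gives (D2).

For (D3), compare $x^0$ with the random walk having the same innovations. This shows that $\Lambda_0^{1/2}x^0$ is a standard Gaussian vector orthogonal to the constants, plus an error of squared length $\prec n\delta^2$. As a form in $(\Lambda_0^{1/2}x^0,u^0)$, the expression $Y^0\cdot FY^0$ has blocks that are functions of $\Lambda$ bounded in modulus by $CV$. Its operator norm is $O(1)$ and its Hilbert–Schmidt norm is $O(\sqrt N)$. So its fluctuation is $\prec\sqrt N$, and the error changes it by $\prec N\delta^{1/2}$.

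Finally, the first two sample moments of $x^0$ have variance $O\{1/(n\delta^2)\}$, which gives (D4). ∎

From now on the data are fixed and satisfy (D1)–(D4). Let $\mathcal C=\{x:|x-x^0|_\sharp\le(\log n)^{A}\}$, a convex set. The constant $A$ is chosen in Lemma 4.

**Lemma 3:** *For every fixed $A$:*

*(a) $|v\cdot w|\le CN\delta^{1/4}|v|_\sharp|w|_\flat$, $\ |Rv|_\sharp\le C|v|_\sharp$ and $|Rw|_\sharp\le C\delta^{1/8}|w|_\flat$. So $v\cdot w$ and $w\cdot Vw$ are negligible when $v$ is regular and $w$ is oscillating.*

*(b) On $\mathcal C$, both $I-H$ and $K$ map regular vectors to oscillating ones. Also $a$ is oscillating and $\xi$ is regular.*

*(c) On $\mathcal C$, $-\nabla^2\log\pi_\vartheta\ge\{1-o(1)\}I+\Lambda/4$.*

**Proof of Lemma 3:** (a) Take both norms equal to one. In each cell write $v$ as its first value plus a remainder of size $O(\delta^{3/4})$. Each of the $O(n\delta^{1/2})$ inner cells contributes $O(\delta^{3/4})$ to $v\cdot w$, and the end cells contribute $O(\delta^{1/2})$.

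The same splitting of a row of $R$ gives $|Rw|_\infty\le C\delta^{3/4}$. By (12), both $Rw$ and $Rv$ have increments $O(\delta^{3/2})$. Taking the geometric mean of the supremum and increment bounds gives the two remaining inequalities.

(b) By (A1), $\log\Phi''$ is Lipschitz, so $H_{tt}-H^0_{tt}\prec\delta^{1/2}$ on $\mathcal C$. For regular $v$, the splitting above and (D1) show that a cell sum of $(I-H)v$ is $\prec\delta^{1/4}$. The corresponding sum of moduli is $\prec1$.

By (11), $(\nabla^2\Gamma)v$ and $\nabla\Gamma(x^0)$ have interior entries $\prec\delta$ and end entries $\prec1$. The last two claims follow from
$$a=\nabla\Gamma(x^0)+\int_0^1K\{x^0+s(x-x^0)\}(x-x^0)\,ds,\qquad\xi=(x-x^0)+(I-V)x^0-Vu^0 .$$

(c) The negative Hessian is at least $H+\Lambda/2$. For any vector $v$, let $\bar v$ be its cellwise average. Then $|v-\bar v|^2\le C\delta\,v\cdot\Lambda v$, and
$$v\cdot Hv\ge(1-\delta^{1/2})\,\bar v\cdot H\bar v-\delta^{-1/2}\max_tH_{tt}\,|v-\bar v|^2 .$$
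The cell averages of $H_{tt}$ are $1+o(1)$, which proves (c). ∎

The next proof subtracts a linear diffusion from a nonlinear one, following the idea of Da Prato and Debussche (2003).

**Lemma 4:** *For $A$ large enough, $x\sim\pi_\vartheta$ can be coupled with $\zeta\sim\mathrm N(0,I)$ so that, with overwhelming probability,*
$$x\in\mathcal C,\qquad\xi=V^{1/2}\zeta+d,\qquad d\cdot V^{-1}d\ \text{ is negligible}.$$
*Every moment of $|x|$ and of $u_t$ under $\pi_\vartheta$ is bounded by a power of $n$.*

**Proof of Lemma 4:** Everywhere $-\nabla^2\log\pi_\vartheta\ge(1-\phi)^2\sigma^{-2}I\ge c\delta^2I$, and the gradient at $x^0$ is polynomially bounded. This bounds the moments of $|x|$. Next,
$$E_\vartheta(u_t^{2k-1}\partial_t\log\pi_\vartheta)=(2k-1)E_\vartheta(u_t^{2k-2}H_{tt}).$$
Here $\partial_t\log\pi_\vartheta-u_t$ is affine in $x$ with polynomially bounded coefficients, and $H_{tt}\le C(1+|u_t|)$. Hölder's inequality bounds the moments of $u_t$.

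Drive the two diffusions
$$dX_s=\{VY(X_s)-X_s\}ds+(2V)^{1/2}dW_s,\qquad dZ_s=(VY^0-Z_s)ds+(2V)^{1/2}dW_s$$
by the same Brownian motion, from $X_0=Z_0\sim\mathrm N(VY^0,V)$. The first has invariant law $\pi_\vartheta$.

Every linear functional of $Z_s-VY^0$ is a stationary Ornstein–Uhlenbeck process with unit rate. By (12), a coordinate has variance $O(\delta)$, and a difference of two coordinates $k$ apart has variance $O(k\delta^2)$. With (D2), this shows for large $A$ that $|Z_s-x^0|_\sharp\le\frac12(\log n)^A$ for all $s\le n^5$, with overwhelming probability.

Now $X_s-Z_s=V\bar a_s$, where $\bar a_s=\int_0^se^{-(s-s')}a(X_{s'})\,ds'$. Until $X$ leaves $\mathcal C$, the vector $\bar a_s$ is oscillating, so $|X_s-Z_s|_\sharp\prec\delta^{1/8}$. Hence $X$ stays well inside $\mathcal C$ up to time $n^5$, and $\bar a_s\cdot V\bar a_s$ is negligible.

Finally, run a stationary copy of $X$ with the same noise. By strong concavity, its distance from $X$ in the norm defined by $V^{-1}$ decays at rate at least $c\delta^4$. At time $n^5$ this distance is exponentially small with overwhelming probability. Take $x$ to be that copy and $V^{1/2}\zeta=Z_{n^5}-VY^0$. ∎

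Each explicit function used below is bounded by a fixed polynomial in $n$, $|x|$ and $|u|$. For such functions the complement of an overwhelming event contributes $O(n^{-D})$ to expectations, and we omit these terms. The Brascamp–Lieb inequality on $\mathcal C$ then gives
$$\mathrm{var}_\vartheta f\le CE_\vartheta(\nabla f\cdot V\nabla f;\ \mathcal C).\tag{14}$$
The next lemma, by contrast, holds for arbitrary functions.

**Lemma 5:** *For all $f$, $\ \mathrm{var}_\vartheta f\le\{1+o(1)\}E_\vartheta|\nabla f|^2$. For each $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$ and all $f$,*
$$\|f\|^2\le\epsilon E_\vartheta|\nabla f|^2+C_\epsilon(E_\vartheta|f|)^2 .$$

**Proof of Lemma 5:** Fix a small $v>0$. By Lemma 3(c), $\pi_\vartheta$ conditioned on $\mathcal C$ satisfies a Gaussian isoperimetric inequality, and $\pi_\vartheta(\mathcal C)\to1$. So for large $n$, sets of $\pi_\vartheta$-mass $v$ have boundary measure at least $cv\sqrt{\log(1/v)}$.

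By concavity of the isoperimetric profile, the ratio of boundary measure to mass is at least $c\sqrt{\log(1/v)}$ for all smaller sets too. The co-area formula, applied to $h^2$, gives
$$\|h\|^2\le\frac C{\log(1/v)}E_\vartheta|\nabla h|^2\quad\text{whenever }\pi_\vartheta(h\ne0)\le v .$$
Taking $h=(|f|-v^{-1}E_\vartheta|f|)_+$ proves the second claim.

For the first, let $E_\vartheta|\nabla f|^2=1$ and center $f$ at its conditional mean on $\mathcal C$. Its conditional variance is at most $1+o(1)$, so $\pi_\vartheta(|f|>2v^{-1/2})\le v$ for large $n$. The truncation of $f$ at $\pm2v^{-1/2}$ has variance at most $1+o(1)$. The remainder has squared norm at most $C/\log(1/v)$. Let $n\to\infty$ and then $v\to0$. ∎

### 5.3 The score and the marginal distribution of the parameters

The complete data score for $\theta$ is $x\cdot\Lambda x-(n-1)+\dot\Gamma$. Let $S$ be this score minus its mean under $\pi_\vartheta$, so that $\partial_\theta E_\vartheta f=\langle f,S\rangle$ for a function $f$ of the states. For $0\le l\le4/5$ define
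$$F_l=\tfrac12\xi\cdot A_l\xi+v_l\cdot\xi,\qquad A_l=\Lambda(\Lambda+\alpha^2I)^{-1},\qquad v_l=2(\Lambda+\beta^2I)^{-1}\Lambda VY^0,$$
with $\alpha,\beta$ as in (6). By (D2) and Lemma 3, both $\nabla F_l$ and $\partial_\theta\nabla F_l$ are regular on $\mathcal C$.

**Lemma 6:** *We have $E_\vartheta|\nabla F_l|^2\le CN$ and*
$$S=(\mathcal L-l)(F_l-E_\vartheta F_l)+\epsilon_l,\qquad\|\epsilon_l\|^2\text{ negligible}.\tag{15}$$
*Each of the three quantities*
$$\langle S,(\mathcal L-l)^{-1}S\rangle,\qquad\langle S,F_l\rangle,\qquad E_\vartheta|\nabla F_l|^2-l\,\mathrm{var}_\vartheta F_l$$
*equals $\mathcal I\,r(l)+O(N|\theta-\theta_0|)+o(N)$.*

**Proof of Lemma 6:** Since $\nabla\log\pi_\vartheta=a-V^{-1}\xi$, we have, up to terms constant in $x$,
$$(\mathcal L-l)F_l=\xi\cdot\Lambda\xi+2\xi\cdot\Lambda VY^0-a\cdot\nabla F_l=x\cdot\Lambda x-a\cdot\nabla F_l .$$
So $\epsilon_l$ is the centered version of $a\cdot\nabla F_l+\dot\Gamma$. Its gradient is $K\nabla F_l+\nabla\dot\Gamma+A_la$. The first two terms are oscillating, and $A_la\cdot VA_la\le a\cdot Va$. Now (14) gives (15).

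By Lemma 4, for any $l'$ in the same range,
$$E_\vartheta(\nabla F_{l'}\cdot\nabla F_l)=\mathrm{tr}(A_{l'}A_lV)+v_{l'}\cdot v_l+o(N).$$
This is $O(N)$, because $|v_l|^2\le CY^0\cdot MY^0\le CN$ by (D3).

By Lemma 5, $\mathrm{var}_\vartheta F_l\le CN$ and $(\mathcal L-l)^{-1}$ is uniformly bounded on functions of mean zero. Using (15) at $l$ and at $0$, each of the three quantities equals $E_\vartheta(\nabla F_0\cdot\nabla F_l)+o(N)$. By (13) and (D3) this is, up to the stated error,
$$\frac{n\sigma_0}\pi\int_0^\infty\left\{\frac{s^4}{(1+s^2)^2(\alpha^2+s^2)}+\frac{4s^2}{(1+s^2)^2(\beta^2+s^2)}\right\}ds
=n\sigma_0\left\{\frac{1+2\alpha}{4(1+\alpha)^2}+\frac1{(1+\beta)^2}\right\},$$
which is $\mathcal I\,r(l)$. ∎

In particular,
$$\langle f,S\rangle=E_\vartheta(\nabla f\cdot\nabla F_0)+\langle f,\epsilon_0\rangle.\tag{16}$$
So if an explicit function $f$ has an oscillating gradient on $\mathcal C$, both $\mathrm{var}_\vartheta f$ and $\langle f,S\rangle$ are negligible.

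**Lemma 7:** *Let $k(\vartheta)$ be continuously differentiable, and let $\tilde k(\theta)=E(k\mid\theta)$.*

*(a) $\mathrm{var}_\vartheta(\nabla_\psi\Gamma)\prec\tau\delta$, and $\mathrm{var}(k\mid\theta)\le C\tau^{-1}E(|\nabla_\psi k|^2\mid\theta)$.*

*(b) $\{\tilde k'-E(\partial_\theta k\mid\theta)\}^2\le o(N)\,\mathrm{var}(k\mid\theta)$.*

*(c) The marginal posterior density $p(\theta)$ has $-(\log p)''\ge\{1-o(1)\}\mathcal I$. For some $c>0$, the event $|\theta-\theta_0|\le n^{-c}$ is overwhelming. Moreover $\mathcal I\,\mathrm{var}\,\theta\to1$, and*
$$\mathcal I\,\mathrm{cov}(\tilde k,\theta)=E\tilde k'+o(1)(E\tilde k'^2)^{1/2}.$$

**Proof of Lemma 7:** Let $\ell(\vartheta)$ be the log posterior density of the parameters.

(a) By (11), the $x$-gradient of a component of $\nabla_\psi\Gamma$ consists on $\mathcal C$ of a bounded multiple of $\Delta x$, interior entries $\prec\delta^2$, and end entries $\prec1$. We have $\Delta V\Delta\le\sigma^2\Delta$, $x\cdot\Delta x\prec n\delta^2$ and $V_{tt}\le C\delta$. So (14) gives a variance $\prec n\delta^4+\delta\le\tau\delta$.

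The end terms in (11) are concave in $(\nu,\kappa)$. Hence
$$\nabla_\psi^2\ell=E_\vartheta\nabla_\psi^2\Gamma+\mathrm{var}_\vartheta(\nabla_\psi\Gamma)\le-\sigma^2E_\vartheta\sum_{t=2}^{n-1}\begin{pmatrix}1&-x_t\\-x_t&x_t^2\end{pmatrix}+\{C+o(\tau)\}I .$$
If $\gamma<1/2$, this is at most $-c\tau I$ by (D4), and the Brascamp–Lieb inequality applies. If $\gamma\ge1/2$, then $\tau\le2$ and $\ell-C|\psi|^2$ is uniformly strongly concave. The bounded perturbation $C|\psi|^2$ changes the Poincaré constant by a bounded factor.

(b) We have $\nabla_\psi\partial_\theta\ell=E_\vartheta\nabla_\psi\dot\Gamma+\langle\nabla_\psi\Gamma,S\rangle$. The first term is $\prec\tau$. For regular $v$ and $x\in\mathcal C$,
$$|v\cdot\Delta x|\le(v\cdot\Delta v)^{1/2}(x\cdot\Delta x)^{1/2}\prec n\delta^2 .$$
So (16) shows that the second term is $\prec\tau+(N\tau\delta)^{1/2}\prec\tau$. By (a), $\mathrm{var}(\partial_\theta\ell\mid\theta)\prec\tau$. The difference in (b) is $\mathrm{cov}(k,\partial_\theta\ell\mid\theta)$, which proves the claim.

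(c) For $G=\frac12MY+(I-V)x$, direct calculation gives
$$\mathcal AG=\tfrac12Y\cdot MY-x\cdot\Lambda x+\tfrac12\mathrm{tr}(MK)+n-\mathrm{tr}V .$$
This has mean zero. Therefore $\partial_\theta\ell=E_\vartheta\Xi$, where
$$\Xi=\tfrac12Y\cdot MY-\mathrm{tr}V+\tfrac12\mathrm{tr}(MK)+1+\dot\Gamma .$$
Let $\Xi^0=\frac12Y^0\cdot MY^0-\mathrm{tr}V$. We claim that $\Xi-\Xi^0$ and its $\theta$-derivative are negligible on $\mathcal C$.

- The vectors $MY^0$ and $MY$ are regular and $a$ is oscillating, so $Y\cdot MY-Y^0\cdot MY^0$ is negligible.
- The trace of $M(I-H)$ is the product of the regular vector $\delta^{-1/2}(M_{tt})_t$ and the oscillating vector $\delta^{1/2}(I-H)\mathbf 1$.
- Both statements also hold for $\dot M=2(I-2V)M$.
- The remaining terms are $\prec\tau$, by (11) and the fact that $M\Delta$ and $\dot M\Delta$ have norm $O(\delta^2)$.

Next, $\nabla\Xi$ is $KMY$ plus a vector with entries $\prec\delta$, so it is oscillating. Thus $\langle\Xi,S\rangle$ is negligible. It follows that $\partial_\theta\ell=\Xi^0$ and $\partial_\theta^2\ell=\dot\Xi^0$, up to negligible terms.

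By (D3), $\Xi^0$ and its derivative agree, up to negligible terms, with $\{e^{2(\theta_0-\theta)}-1\}\mathrm{tr}V^2$ and its derivative. By (13), $\mathrm{tr}V^2$ and its derivative $4\,\mathrm{tr}\{V^2(I-V)\}$ both equal $n\sigma/4+O(\tau)$. Averaging over $\psi$, and using $\mathrm{var}(\partial_\theta\ell\mid\theta)\prec\tau$, we obtain up to negligible terms
$$(\log p)'=-\mathcal I\sinh(\theta-\theta_0),\qquad(\log p)''=-\mathcal I\cosh(\theta-\theta_0).$$
This gives the curvature bound and the concentration. After centering at the mode and scaling by $\sqrt{\mathcal I}$, the density converges to the standard normal density under a Gaussian envelope. Hence $\mathcal I\,\mathrm{var}\,\theta\to1$.

Finally, put $h(\theta)=p(\theta)^{-1}\int_\theta^\infty(s-E\theta)p(s)\,ds$, so that $\mathrm{cov}(\tilde k,\theta)=E(h\tilde k')$. Taking $\tilde k=\theta$ gives $Eh=\mathrm{var}\,\theta$. Taking $\tilde k'=h$ and using the Poincaré inequality gives $Eh^2\le\{1+o(1)\}\mathrm{var}\,\theta/\mathcal I$. So $\mathcal Ih\to1$ in mean square, which proves the last claim. ∎

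The next lemma separates the part of the score that a single block update removes. Let $m\le C/\delta$. Take a set of at most $Cn/m$ nodes that meets every $m$ consecutive times. Let $\Pi$ be linear interpolation from the nodes, constant beyond the extreme nodes. Put $B=I-\Pi$ and $S_\Pi=S+\mathcal A(Bx)$.

**Lemma 8:** *We have $E_\vartheta|Bx|^2\le Cn\delta^2m$, $\ \|S_\Pi\|^2\le Cn/m$ and $\|S\|^2=2n\{1+o(1)\}$.*

**Proof of Lemma 8:** Interpolation satisfies $B^{\mathsf T}\Lambda\Pi=0$ and $|Bv|^2\le Cm^2\delta^2\,v\cdot\Lambda v$. In particular $V^{-1/2}BV^{1/2}$ has bounded norm.

Write $x=(VY^0+d)+V^{1/2}\zeta$. The first part has $\Lambda$-form $O(N)$, since $V\Lambda V=M/2$. Increments of the second part over distance $k$ have variance $O(k\delta^2)$. These facts give the first bound, and also $E_\vartheta(\Pi x\cdot\Lambda\Pi x)\le Cn/m$.

Up to a constant, $S_\Pi=\Pi x\cdot\Lambda\Pi x+\nabla U\cdot Bx+\dot\Gamma$. Its gradient is
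$$2\Lambda\Pi x-Bx+(KBx+\nabla\dot\Gamma)+B^{\mathsf T}\{(I-V)Y^0-\xi+a\}.$$
Consider the expected $V$-form of each of the four terms. The first is $O(n/m)$, since $\Lambda V\Lambda\le\Lambda$, and the second is $O(N)$. The third is negligible, since $Bx$ is regular on $\mathcal C$. The fourth is at most $CE_\vartheta(Y^0\cdot MY^0+|\xi|^2+a\cdot Va)=O(N)$. As $N\le Cn/m$, (14) gives the second bound.

For the third, take $m=\lceil1/\delta\rceil$. By (8),
$$\|\mathcal A(Bx)\|^2=E_\vartheta(x\cdot\Lambda x-\Pi x\cdot\Lambda\Pi x)-E_\vartheta\{Bx\cdot(\nabla^2U)Bx\}+\mathrm{tr}B^2 .$$
The proof of Lemma 7 gives $E_\vartheta(x\cdot\Lambda x)=n+O(N)$. The middle term is $\prec N$, and $\mathrm{tr}B^2=n-O(N)$. Since $\|S_\Pi\|^2=O(N)$, the claim follows. ∎

### 5.4 The centered sampler

Let $m=\min(b,\lceil1/\delta\rceil)$. For offset $j$, take the knots as nodes, adding the multiples of $m$ if $m<b$. Write $B_j$ and $S_j$ for the resulting $B$ and $S_\Pi$, and put $\bar S=\mathrm{av}\,S_j$. Then $Q_j(S_j-S)=0$. Since $T\asymp\delta^{-1}+(b\delta)^{-2}$, we have $n/m=o(\mathcal IT)$. Lemma 8 and (8) therefore give
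$$\|S_j\|^2=o(\mathcal IT),\qquad T_s\|S_j-S\|_{\mathcal L}^2\le T_sE_\vartheta|B_jx|^2=o(\mathcal IT).\tag{17}$$
Put $T_0=T_p+\frac78T_s$, which has the same order as $T$.

**Lemma 9:** *Write $\varkappa=1+C|\theta-\theta_0|+o(1)$. For $g$ of mean zero and real $\omega$,*
$$\|g+\omega S\|_Q^2\le\varkappa\,T(\|g\|^2+\mathcal I\omega^2),\qquad\|S\|_Q^2\le\varkappa\,\mathcal IT_0 .\tag{18}$$
*Consequently,*
$$\mathrm{var}_\vartheta f+\langle f,S\rangle^2/\mathcal I\le\varkappa\,T\,\mathcal E_\vartheta(f).\tag{19}$$

**Proof of Lemma 9:** Normalise so that $\|g\|^2+\mathcal I\omega^2=1$. Let $\chi_j$ give equality in (9) for $g+\omega\bar S$. The functions $\chi_j+\omega(S-S_j)$ are annihilated by $Q_j$ and average to $g+\omega S$. Also
$$\mathrm{av}\|\chi_j+\omega S\|^2=\|g+\omega\bar S\|_Q^2+\omega^2\|S\|^2+2\omega\langle S,g+\omega\bar S\rangle .$$
Here $\omega^2\|S\|^2=O(T)$, while $\|g+\omega\bar S\|^2$ and $\omega^2\|S_j\|^2$ are $o(T)$. Lemmas 5 and 6 give $\|g+\omega S\|_{\mathcal L}=O(1)$. Thus (9), (10) and (17) yield
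$$\|g+\omega S\|_Q^2\le e^{2(\theta_0-\theta)}T_s\|g+\omega S\|_{\mathcal L}^2+2n\omega^2+o(T).$$
With $g=0$, Lemma 6 now gives the second part of (18).

For the first part, put $l=T_s/T$, which is less than $4/5$. For $\lambda>l$ we have $(s+s')^2/\lambda\le s^2/l+s'^2/(\lambda-l)$. The spectral theorem and Lemma 5 then give
$$\|g+\omega S\|_{\mathcal L}^2\le\|g\|^2/l+\omega^2\langle S,(\mathcal L-l)^{-1}S\rangle .$$
By Lemma 6 and (7), the resulting bound is $\varkappa[T\|g\|^2+\mathcal I\omega^2\{T_sr(l)+T_p\}]=\varkappa T$.

For (19), take $g=f-E_\vartheta f$ and $\omega=\langle f,S\rangle/\mathcal I$. The left side is $\|g\|^2+\mathcal I\omega^2=\langle f,g+\omega S\rangle$. This is at most $\mathcal E_\vartheta(f)^{1/2}\|g+\omega S\|_Q$, and (18) finishes the proof. ∎

**Proof of Theorem 2:** We combine conditional and marginal inequalities, as in the two-scale method of Grunewald, Otto, Villani, and Westdickenberg (2009). For a function $f$ of the states, put $\bar f=E_\vartheta f$ and $\tilde f=E(f\mid\theta)$. Then $\partial_\theta\bar f=\langle f,S\rangle$ and $\nabla_\psi\bar f=\mathrm{cov}_\vartheta(f,\nabla_\psi\Gamma)$. By Lemma 7,
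$$\mathrm{var}(\bar f\mid\theta)+N^{-1}\bigl\{\tilde f'-E(\langle f,S\rangle\mid\theta)\bigr\}^2\le o(1)\,E(\mathrm{var}_\vartheta f\mid\theta).\tag{20}$$

*Step 1: slowly mixing functions are concentrated near $\theta_0$.* Let $f$ be bounded, with $Ef=0$, $Ef^2=1$ and $\mathcal E(f)\le C/T$. Fix $\epsilon>0$ and let $\mathcal B=\{|\theta-\theta_0|>\epsilon\}$. We show that $E(f^2;\mathcal B)\to0$ uniformly in $f$.

Put $k=E_\vartheta|f|$. Since $\mathcal E(|f|)\le\mathcal E(f)$, (19) and (20) give $E(k-\tilde k)^2=o(1)$ and $E\tilde k'^2\le C\mathcal I$. The logarithmic Sobolev inequality for $p(\theta)$ then bounds the entropy of $\tilde k^2$. As $\mathcal B$ has posterior probability $o(1)$, the entropy inequality gives $E(k^2;\mathcal B)\to0$.

Let $\lambda=T_se^{2(\theta_0-\theta)}$ and $f_1=\lambda(\lambda+2\mathcal L)^{-1}f$. This resolvent is a Markov operator, so $E_\vartheta|f_1|\le k$. Inverting the operator inequality (10) gives
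$$\mathcal E_\vartheta(f)\ge\langle f,\mathcal L(\lambda+2\mathcal L)^{-1}f\rangle=\lambda^{-1}E_\vartheta|\nabla f_1|^2+\tfrac12\|f-f_1\|^2 .$$
By Lemma 5, for any $\epsilon'>0$ and large $n$,
$$\|f\|^2\le(2\epsilon'\lambda+4)\mathcal E_\vartheta(f)+2C_{\epsilon'}k^2 .$$
Integrating over $\mathcal B$ gives $E(f^2;\mathcal B)\le C\epsilon'+o(1)$, as required.

*Step 2: upper bounds.* Bounded functions are dense, so they suffice in (4) and (5). For (a), it is enough to consider $f$ as in Step 1. Let $h(\theta)\in[0,1]$ be a fixed smooth function, equal to one off $\mathcal B$ and to zero where $|\theta-\theta_0|>2\epsilon$. Step 1, Lemma 7(c) and (20) give
$$\mathrm{var}\tilde f\le\mathrm{var}(h\tilde f)+o(1)\le\mathcal I^{-1}E\bigl(h^2\langle f,S\rangle^2\bigr)+o(1).$$
Now use $1=E\,\mathrm{var}_\vartheta f+E\,\mathrm{var}(\bar f\mid\theta)+\mathrm{var}\tilde f$. By Step 1, (20) and (19),
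$$1\le E\bigl(\mathrm{var}_\vartheta f+\langle f,S\rangle^2/\mathcal I;\ |\theta-\theta_0|\le2\epsilon\bigr)+o(1)\le(1+C\epsilon)\,T\mathcal E(f)+o(1).$$
Since $\epsilon$ is arbitrary, $\liminf(1-\rho)T\ge1$.

For (b), take any bounded $f$. By (19) and (20), $E\tilde f'^2\le C\mathcal IT\mathcal E(f)$. Also $|\langle f,S\rangle|\le\|S\|_Q\mathcal E_\vartheta(f)^{1/2}$, and $E\|S\|_Q^2\le\{1+o(1)\}\mathcal IT_0$ by (18). So Lemma 7(c) and (20) give
$$\mathcal I\,|\mathrm{cov}(f,\theta)|\le\{1+o(1)\}\{\mathcal IT_0\,\mathcal E(f)\}^{1/2}.$$
By (5), $\mathrm{IF}\le2T_0\{1+o(1)\}$.

*Step 3: lower bounds.* Let $F$ be $F_l$ constructed at $\theta_0$, so that it depends on $x$ alone. Take
$$f=x\cdot\Lambda_0x+T_sF,\qquad T_l=T_p+T_sr(l),\qquad \bar v=E\,\mathrm{var}_\vartheta F=O(N).$$
By Lemma 7(c) we may restrict attention to $|\theta-\theta_0|\le n^{-c}$. There, up to a constant, $x\cdot\Lambda_0x=\{1+o(1)\}(S-\dot\Gamma)$, and $\mathrm{var}_\vartheta\dot\Gamma$ is negligible. The gradient of $F$ differs on $\mathcal C$ from that of $F_l$ at $\theta$ by entries $\prec n^{-c}\delta^{1/2}$. By Lemmas 1 and 5 and (16), these differences are absorbed in the error terms below.

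Lemmas 6 and 8 give
$$\langle f,S\rangle=\mathcal IT_l\{1+o(1)\},\qquad E\,\mathrm{var}_\vartheta f=T_s^2\bar v+o(\mathcal IT^2).$$
By (20) and Lemma 7(c), $\mathrm{cov}(f,\theta)=T_l\{1+o(1)\}$. Hence
$$\mathrm{var}f\ge E\,\mathrm{var}_\vartheta f+\frac{\mathrm{cov}(f,\theta)^2}{\mathrm{var}\,\theta}=T_s^2\bar v+\mathcal IT_l^2+o(\mathcal IT^2).\tag{21}$$

We next show that
$$\mathcal E(f)\le\mathcal IT_l+l\,T_s\bar v+o(\mathcal IT).\tag{22}$$
We have $\mathcal E_\vartheta(S)\le2n\{1+o(1)\}$. If $b>1/\delta$, then $T_s=O(1)$ and $\mathcal E_\vartheta(T_sF)=O(N)$, so (22) follows at once.

Otherwise the end sum in Lemma 1 is $\prec b\delta\le1$. Lemmas 1 and 6 then give
$$T_s^2\mathcal E_\vartheta(F)\le T_s\{\mathcal Ir(l)+l\,\mathrm{var}_\vartheta F\}+o(\mathcal IT).$$
For the cross term, (8) gives
$$\langle S,(I-Q_j)F\rangle=\langle S_j,(I-Q_j)F\rangle+E_\vartheta(B_jx\cdot\nabla F).$$
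By (17) and the Cauchy–Schwarz inequality, $T_s$ times the average of this is $o(\mathcal IT)$. This proves (22).

Take $l=T_s/T$, so that $T_l=T$. The ratio of (22) to (21) is then at most $\{1+o(1)\}/T$, which completes (a). Taking $l=0$ in (5) gives $\mathrm{IF}\ge2T_0\{1-o(1)\}$. Since $2T_0=8/\sqrt q+21/\{q(b^2-1)\}$, this completes (b).

*Step 4: part (c).* Here $T_s\to\infty$. Theorem 1 and Lemma 5 bound the relaxation time by $T_s\{1+o(1)\}$. Conversely, take $f=\mathbf 1\cdot x$. By (8), $\langle f,\mathcal A\mathbf 1\rangle=-n$ and $\|\mathcal A\mathbf 1\|^2=n\{1+o(1)\}$, so $\mathrm{var}_\vartheta f\ge n\{1-o(1)\}$. Lemma 1 gives $\mathcal E_\vartheta(f)\le n\{1+o(1)\}/T_s$. ∎

**Proof of Corollary 1:** Take $b=2$, so that $T_s=4/q$ and $T_p=o(T_s)$. The state update is now $Q'=Q_0Q_1Q_0$. Formulas (4) and (5) hold with
$$\mathcal E'_\vartheta(f)=\|(I-Q_0)f\|^2+\|(I-Q_1)Q_0f\|^2 .$$
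If $g=(\chi_0+\chi_1)/2$ is the optimal decomposition in (9), then
$$\langle f,g\rangle=\langle(I-Q_0)f,g\rangle+\tfrac12\langle(I-Q_1)Q_0f,\chi_1\rangle .$$
Also $\|\chi_1\|\le\|\chi_0\|+2\|g\|$, so $\|\chi_1\|\le\|g\|_Q+\|g\|$. Therefore
$$\|g\|_{Q'}\le\tfrac12\|g\|_Q+\tfrac32\|g\| .$$
Since $\|S\|^2=o(\mathcal IT)$, Lemma 9 holds for $Q'$ with $T/4$ and $T_0/4$. The last display also implies $\mathcal E\le4\mathcal E'$, so Steps 1 and 2 apply. They give the required upper bounds on the relaxation time and on IF.

For the lower bounds, repeat Step 3 with $f=x\cdot\Lambda_0x+q^{-1}F(\Pi_0x)$, taking $l=3-\sqrt5$ or $l=0$. On $\mathcal C$ the gradient of $F\circ\Pi_0$ is $2\,\partial_tF$ at even times and zero at odd times, up to errors $\prec\delta$ and boundedly many end terms $\prec\delta^{1/2}$.

So $F\circ\Pi_0-F$ has an oscillating gradient, and its variance and its covariance with $S$ are negligible. Thus (21) and the covariance formula before it hold with $T_s$ replaced by $1/q$. Since $Q_0$ fixes $F\circ\Pi_0$, Lemma 1 gives
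$$\mathcal E'_\vartheta(F\circ\Pi_0)=2\mathcal E_\vartheta(F\circ\Pi_0)\le q\{E_\vartheta|\nabla F|^2+o(N)\}.$$
Finally $\mathcal E'_\vartheta(S)=O(n)=o(\mathcal I/q)$. So (22) also holds with $T_s$ replaced by $1/q$, and the conclusion follows as before. ∎

### 5.5 The knot-centered sampler

**Proof of Theorem 3:** Use Lemma 8 with $m=b$ and the knots as nodes. At fixed $z_j$ we have $\partial x/\partial\theta=B_jx$, and the log Jacobian has derivative $\mathrm{tr}B_j$. So $S_j=S+\mathcal A(B_jx)$ is the centered score for $\theta$ in the parameterisation $z_j$.

In the stated range of $b$ we have $T_s\ge c$ and $n/b\le CNT_s$. Lemmas 6 and 8, together with (8) and (10), give
$$\|S_j\|^2\le CNT_s,\qquad\|\bar S\|_Q^2\le CNT_s .\tag{23}$$

Let $P_j$ be conditional expectation given $z_j$. For a bounded function $f(\vartheta,x)$ put
$$\mathcal D(f)=\mathrm{av}\,E\{(f-Q_jf)^2+(f-P_jf)^2\}.$$
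By Theorem 1 and Lemma 5, $E\,\mathrm{var}_\vartheta f\le CT_s\mathcal D(f)$.

Let $k=\mathrm{av}\,E_\vartheta(P_jf)$. Then $E(E_\vartheta f-k)^2\le\mathcal D(f)$. As $P_jf$ is a function of $z_j$ alone,
$$\partial_\theta k=\langle f,\bar S\rangle+\mathrm{av}\langle P_jf-f,S_j\rangle,\qquad\nabla_\psi k=\mathrm{av}\,\mathrm{cov}_\vartheta(P_jf,\nabla_\psi\Gamma).$$
By (23), $E(\partial_\theta k)^2\le CNT_s\mathcal D(f)$. By Lemma 7(a), $E|\nabla_\psi k|^2\le C\tau T_s\mathcal D(f)$. The three parts of Lemma 7 give
$$\mathrm{var}\,k\le C\{N^{-1}E(\partial_\theta k)^2+\tau^{-1}E|\nabla_\psi k|^2\}.$$
Combining these bounds, $\mathrm{var}f\le CT_s\mathcal D(f)$. By density this holds for all square integrable $f$.

The transition operator is $\mathcal P=\mathrm{av}\,Q_jP_j$, and $Q_j$ and $P_j$ are orthogonal projections. For $f$ of mean zero,
$$E(\mathcal Pf)^2\le Ef^2-\mathrm{av}\,E\{(f-P_jf)^2+(P_jf-Q_jP_jf)^2\}\le Ef^2-\tfrac13\mathcal D(f)\le\Bigl(1-\frac c{T_s}\Bigr)Ef^2 .$$
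Since $1/T_s\asymp qb^2$, the theorem follows. ∎

## References

- Agapiou, S., J. M. Bardsley, O. Papaspiliopoulos, and A. M. Stuart (2014). Analysis of the Gibbs sampler for hierarchical inverse problems. *SIAM/ASA J. Uncertainty Quantification* 2, 511–544.
- Ascolani, F., H. Lavenant, and G. Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- Ascolani, F. and G. Zanella (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52, 869–894.
- Bakry, D., I. Gentil, and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bakry, D. and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 259–281.
- Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.
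- Carlin, B. P., N. G. Polson, and D. Stoffer (1992). A Monte Carlo approach to nonnormal and nonlinear state-space modeling. *J. Am. Statist. Assoc.* 87, 493–500.
- Da Prato, G. and A. Debussche (2003). Strong solutions to the stochastic quantization equations. *Ann. Probab.* 31, 1900–1916.
- Erdős, L., H.-T. Yau, and J. Yin (2012). Bulk universality for generalized Wigner matrices. *Probab. Theory Related Fields* 154, 341–407.
- Fearnhead, P. and C. Sherlock (2025). MCMC for state space models. arXiv:2510.04932.
- Grunewald, N., F. Otto, C. Villani, and M. G. Westdickenberg (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 302–351.
- Jacquier, E., N. G. Polson, and P. E. Rossi (1994). Bayesian analysis of stochastic volatility models. *J. Bus. Econ. Statist.* 12, 371–389.
- Kastner, G. and S. Frühwirth-Schnatter (2014). Ancillarity-sufficiency interweaving strategy (ASIS) for boosting MCMC estimation of stochastic volatility models. *Comput. Statist. Data Anal.* 76, 408–423.
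- Kim, S., N. Shephard, and S. Chib (1998). Stochastic volatility: likelihood inference and comparison with ARCH models. *Rev. Economic Studies* 65, 361–393.
- Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 1–43.
- Papaspiliopoulos, O., G. O. Roberts, and M. Sköld (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22, 59–73.
- Pitt, M. K. and N. Shephard (1999). Analytic convergence rates and parameterization issues for the Gibbs sampler applied to state space models. *J. Time Series Analysis* 20, 63–85.
- Qin, Q. (2025). On spectral gap decomposition for Markov chains. arXiv:2504.01247.
- Roberts, G. O. and S. K. Sahu (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Statist. Soc. B* 59, 291–317.
- Roberts, G. O. and O. Stramer (2001). On inference for partially observed nonlinear diffusion models using the Metropolis–Hastings algorithm. *Biometrika* 88, 603–621.
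- Shephard, N. and M. K. Pitt (1997). Likelihood analysis of non-Gaussian measurement time series. *Biometrika* 84, 653–667.
- Singh, S. S., F. Lindsten, and E. Moulines (2017). Blocking strategies and stability of particle Gibbs samplers. *Biometrika* 104, 953–969.
- Tan, L. S. L. (2017). Efficient data augmentation techniques for Gaussian state space models. arXiv:1712.08887.
- Toselli, A. and O. Widlund (2005). *Domain Decomposition Methods: Algorithms and Theory*. Springer.
- Yu, Y. and X.-L. Meng (2011). To center or not to center: that is not the question. *J. Comput. Graph. Statist.* 20, 531–570.
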